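# A Conservation Law for the Convergence Rates of Half-Quadratic Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—How does the speed of the Geman and Reynolds (GR) and Geman and Yang (GY) algorithms depend on the regularization parameters? We consider least-squares criteria with $I$ smooth, strictly convex, edge-preserving penalty terms, each with its own weight. The sum of the asymptotic time constants of the unrelaxed algorithms splits into one share per term. We show that the area under each share, plotted against the logarithm of its weight, has a closed form. For the hyperbolic potential with threshold $s$, the GR area is logarithmic in $1/s$. For scalar terms, the GY area at the standard scale differs from the exponential of the GR area by at most one.**

**The law has a global consequence for the hyperbolic potential. Let the weights be independent on $[1;2]$, with densities at most $1/\eta$. Then undamped GR iterations with a decreasing threshold minimize the nonsmooth criterion ($s=0$) with these weights in $O(I^{3/2}\eta^{-1}\log^4(9I/\varepsilon))$ expected iterations, whatever the matrices and the data. Here $\varepsilon$ is the accuracy relative to a bound on the initial value. The factor $1/\eta$ is necessary. With equal weights, Gaussian noise in the data plays the same role, provided that the terms are scalar and the observation operator is injective.**

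***Index Terms*—Asymptotic rate, convergence analysis, half-quadratic (HQ) iterations, regularization parameter, reweighted least squares, smoothed analysis, total variation.**

## I. Introduction

Edge-preserving restoration and robust regression both lead to the minimization of criteria such as

$$J(x)=\|Gx-y\|^2+\sum_{i=1}^I\alpha_i\,\phi(\rho_i),\qquad \rho_i=\|\delta_i\|,\quad \delta_i=V_i^tx-w_i \tag{1}$$

with $x\in\mathbb R^N$ and $\alpha_i>0$. The GR [2] and GY [3] constructions reduce this task to a sequence of linear systems, without any line search. The GR form is also known as *iteratively reweighted least squares* (IRLS) and as the *lagged diffusivity* iteration.

Allain, Idier, and Goussard [1] expressed the asymptotic rates of both algorithms as spectral radii. Their experiments used the hyperbolic potential

$$\phi(\rho)=\sqrt{\rho^2+s^2}. \tag{2}$$

When $s$ went from $1$ to $0.01$, the best GY factor rose from $0.146$ to $0.977$, and the best GR factor only from $0.09$ to $0.80$. They also noted a strong influence of the regularization parameter, which their analysis left unexplained. We ask a question that connects these two observations: *when a weight sweeps through its range, how much slowness can an HQ algorithm accumulate in total?*

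Available results concern fixed weights. Linear convergence for fixed $s$ is proved in [4], [5], and the nonasymptotic bound of [6] is proportional to $1/s$. Asymptotic bounds independent of the threshold hold for power potentials, but degenerate as the exponent approaches one [7]. At that exponent, linear rates have been obtained under null space conditions or their analogues [8]–[11]. A modified IRLS method needs no such condition, but its iteration bound is polynomial in $1/\varepsilon$ [12].

Three results are established here.

1. The total slowness obeys an exact identity (Proposition 2), which gives an exponential relation between GY and GR (Corollary 1).
2. For (2) and independent random weights, the worst expected time constant of GR has exact order $(I/\eta)\log(1/s)$ as $s\to0$ (Propositions 4 and 7).
3. In the same setting, GR with continuation in $s$ has an expected global complexity that is polynomial in $I$, $1/\eta$, and $\log(1/\varepsilon)$ (Proposition 6).

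To our knowledge, the third result is the first bound for undamped IRLS on general sums of norms that is polylogarithmic in the accuracy and involves neither a condition number nor a recovery assumption.

Throughout, the matrices $V_i$ are nonzero and $G^tG+\sum_iV_iV_i^t$ is invertible. The potential satisfies

$$\phi\text{ is even and }C^2,\qquad \phi''>0,\qquad \ell(\rho)\triangleq\phi'(\rho)/\rho\ \text{ is nonincreasing on }\mathbb R^+ \tag{3}$$

with $\ell(0)=\phi''(0)$. Hence $\phi''\le\ell\le\phi''(0)$, and $J$ has a unique minimizer $x^\star$. We speak of the *scalar case* when each $V_i$ has one column. Vector terms cover isotropic total variation and group penalties. The choice $G=0$ is allowed, so $\ell_1$ regression is covered, as is basis pursuit once the constraints are parametrized.

Section II introduces the algorithms and two random models. The conservation law is the subject of Section III, and its global consequences are drawn in Section IV. Section V concludes, and the proofs are gathered in the Appendix.

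## II. Studied Algorithms and Random Models

### A. Iterative Schemes

Both algorithms read $x^+=x-\theta B^{-1}\nabla J(x)$, with

$$B=2G^tG+\sum_i\alpha_i\,b(\rho_i)V_iV_i^t .$$

The GR scheme uses $b=\ell$, and the GY scheme uses a constant $b=1/a$. Let $\widehat a=1/\phi''(0)$. The GY convergence domain found in [1] is

$$\Gamma_{\rm e}=\{(\theta,a):0<\theta<2,\ 0<\theta a<2\widehat a\}.$$

As in [1], the asymptotic factor $\sigma$ is the spectral radius of $\mathrm{Id}-\theta B^{-1}H$ at $x^\star$, where $H$ is the Hessian of $J$. Except in Proposition 3, we take $\theta=1$, and we consider GY only in the scalar case with $a=\widehat a$.

### B. Time Constants and Their Shares

We call $T=\sigma/(1-\sigma)$ the *time constant*. The asymptotic number of iterations that divides the error by $e$, namely $-1/\log\sigma$, lies between $T$ and $T+1$.

Let $v_i=V_i\delta_i/\rho_i$, with $v_i=0$ if $\rho_i=0$. For both schemes, differentiating (1) twice gives

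$$B-H=\sum_i\alpha_i\big(b(\rho_i)-\phi''(\rho_i)\big)v_iv_i^t. \tag{4}$$

The *share* of the $i$th term is the following nonnegative number, evaluated at $x^\star$:

$$\tau_i\triangleq\alpha_i\big(b(\rho_i)-\phi''(\rho_i)\big)\,v_i^tH^{-1}v_i. \tag{5}$$

*Proposition 1:* The eigenvalues $\mu_n$ of $\mathrm{Id}-B^{-1}H$ belong to $[0;1)$, and

$$\max_i\tau_i\le T\le\sum_{n=1}^N\frac{\mu_n}{1-\mu_n}=\sum_{i=1}^I\tau_i .$$

*Proof:* See Appendix A. ∎

### C. Two Random Models

For the potential (2), the criterion is denoted $J_s$, and $J_0$ is its nonsmooth limit. We write $u_i=\sqrt{\rho_i^2+s^2}$, so that $\ell(\rho_i)=1/u_i$ and $\phi''(\rho_i)=s^2/u_i^3$. The initial point is $x^{(0)}$. Each model involves deterministic numbers $\eta\in(0;1]$ and $M>0$.

*Model R1 (random weights):* The $\alpha_i$ are independent, with values in $[1;2]$ and densities at most $1/\eta$. For instance, they may be uniform on $[1;1+\eta]$. Everything else is fixed, and $J_0(x^{(0)})\le M$ for all weights in $[1;2]^I$.

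*Model R2 (noisy data):* The terms are scalar, all weights equal one, and $G$ is injective. The vector $y$ is Gaussian, with arbitrary mean and covariance $\varsigma^2\mathrm{Id}$, $\varsigma>0$. With $\beta^2=\max_iV_i^t(G^tG)^{-1}V_i$, we set $\eta=\min\{1,\varsigma/\beta\}$ and take any $M\ge\beta^2$.

A nominal weight $\alpha\ne1$ is handled by dividing $J$ by $\alpha$. For denoising with first-order differences, R2 then gives $\eta=\min\{1,\varsigma/(\sqrt2\,\alpha)\}$.

### D. Related Standpoints

Averaging over small perturbations of an arbitrary instance is the *smoothed analysis* of Spielman and Teng [14]. It has been applied to the lasso path [15] and to gradient methods for games [16], in both cases by perturbing the matrix. See also [17].

Model R1 follows the isolation lemmas of discrete optimization [18], [19], which also vary one weight at a time. Lemmas 1 and 2 below can be read as a continuous isolation lemma, or as a quantitative counterpart of generic quadratic growth [20]. The link between the rate matrix of an iteration and the inverse Hessian at its limit is familiar from the EM algorithm [21].

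## III. Conservation Law

### A. Main Identity

Let a single weight $\alpha_i$ vary, and let $\rho_i(\alpha_i)$ be the value of $\rho_i$ at the corresponding minimizer.

*Proposition 2:* Under (3), $\rho_i(\cdot)$ is nonincreasing and, for $0<\alpha'<\alpha''$,

$$\int_{\alpha'}^{\alpha''}\tau_i\,\frac{d\alpha_i}{\alpha_i}=\int_{\rho_i(\alpha'')}^{\rho_i(\alpha')}\frac{b(\rho)-\phi''(\rho)}{\phi'(\rho)}\,d\rho. \tag{6}$$

For the GR scheme, this amounts to

$$\tau_i=\frac{\partial\log\ell(\rho_i)}{\partial\log\alpha_i}. \tag{7}$$

*Proof:* See Appendix B. ∎

The operator $G$, the data, and all other terms enter (6) only through the two endpoints. Once these are given, poor conditioning can displace or sharpen the peaks of $\tau_i$, but it cannot change the area under them.

### B. Comparison Between GY and GR

*Corollary 1:* Let $\phi$ be given by (2), and suppose that $V_i^tx=w_i$ has a solution. The limit $\rho_i^0$ of $\rho_i(\alpha_i)$ as $\alpha_i\to0$ is finite. With $\lambda=\sqrt{1+(\rho_i^0/s)^2}$, the total areas $A=\int_0^\infty\tau_i\,d\alpha_i/\alpha_i$ are

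$$A_{\rm GR}=\log\lambda,\qquad A_{\rm GY}=\lambda-1+\log\frac{2\lambda}{1+\lambda}. \tag{8}$$

The second formula refers to the scalar case with $a=\widehat a=s$. In that case, $e^{A_{\rm GR}}-1\le A_{\rm GY}\le e^{A_{\rm GR}}$.

*Proof:* See Appendix B. ∎

Thus an edge of height $\rho_i^0\gg s$ costs about $\log(\rho_i^0/s)$ for GR, and about $\rho_i^0/s$ for GY. Tuning GY within the extended domain does not remove the factor $1/s$.

*Proposition 3:* Let $\phi$ be given by (2), let all $w_i$ vanish, and suppose that some $\rho_i(x^\star)$ is nonzero. For all $(\theta,a)\in\Gamma_{\rm e}$,

$$\sigma_{\rm GY}(\theta,a)\ge1-\frac{4s\|y\|^2}{\sum_i\alpha_i\rho_i(x^\star)^2}.$$

*Proof:* See Appendix C. ∎

The denominator stays away from zero as $s\to0$, unless $J_0$ has a minimizer at which all $\delta_i$ vanish.

### C. Mean Asymptotic Speed of GR

From now on, $\phi$ is given by (2), the scheme is GR, $0<s\le M$, and

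$$L\triangleq\log(3M/s)>1.$$

*Proposition 4:* Under R1 or R2, $\ \mathbb E\,T\le3IL/\eta$.

*Proof:* See Appendix D. ∎

Averaging over a single common weight would not suffice. Indeed, $J(x)=\alpha\phi(x)+\alpha\phi(x-1)$ has $x^\star=1/2$ and $T=1/(4s^2)$ for every $\alpha$.

## IV. Global Convergence Speed

Time constants do not control the early iterations. However, each GR iterate is the *exact* minimizer of (1) for modified weights (Appendix F). Since (7) describes how minimizers depend on the weights, it also carries global information.

### A. GR Scheme With Continuation

Given $\varepsilon\in(0;1]$, let

$$\gamma=\frac1{3\sqrt I},\qquad s_j=(1-\gamma)^jM,\quad j\ge0 .$$

Stage $j$ applies the GR update with $s=s_j$, that is,

$$x^+=\arg\min_z\ \|Gz-y\|^2+\sum_i\alpha_i\frac{\rho_i(z)^2}{2u_i(x)}, \tag{9}$$

until one update satisfies

$$\max_i\big|\rho_i(x^+)^2-\rho_i(x)^2\big|\le\gamma s^2. \tag{10}$$

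Stage $0$ starts from $x^{(0)}$, and every other stage starts from the last $x^+$ of the preceding one. The algorithm ends after the first stage with $s_j\le\varepsilon M/(2I)$. It requires no knowledge of $\eta$.

Continuation in $s$ is classical [22], and so is lowering $s$ once the iterates have nearly stopped moving [23]. The order of $\gamma$ is that of short-step interior-point methods [24].

### B. Preliminary Results

Fix $s$ and weights in $[1;2]$, and let $g(x)=J_s(x)-\min J_s$. For $|h|\le1/2$, let $u_i^\star(h)$ be the value of $u_i$ at the minimizer obtained when $\alpha_i$ is replaced by $\alpha_i+h$. Write $u_i^\star=u_i^\star(0)$, and define

$$K_i\triangleq1+\sup_{0<|h|\le1/2}\frac{|\log u_i^\star(h)-\log u_i^\star|}{|h|},\qquad K\triangleq\sum_iK_i .$$

These numbers depend on the criterion and not on the iterates. By (7), $K_i-1$ is a maximal function of $\tau_i/\alpha_i$, so the conservation law bounds it on average.

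*Lemma 1:* Under R1 or R2, $\ \mathbb E\,K_i\le8L^2/\eta$.

*Proof:* See Appendix D. ∎

In turn, $K_i$ controls the growth of the criterion on the whole space.

*Lemma 2:* For all $x\in\mathbb R^N$ and all $i$,

$$\big(u_i(x)-u_i^\star\big)^2\le4K_i\,g(x)\max\{u_i(x),u_i^\star\}. \tag{11}$$

*Proof:* See Appendix E. ∎

The next two statements are deterministic. They concern the progress within a stage and the passage to the following stage.

*Proposition 5:* Suppose that $J_0(x^{(0)})\le M$. If (9) is started from a point where $g\le s$, then, for every integer $m\ge1$, it reaches $g\le2^{-m}s$ within $K(81m+128L)$ iterations.

*Proof:* See Appendix F. ∎

*Lemma 3:* If an update satisfies (10), and $s'=(1-\gamma)s$, then

$$J_{s'}(x^+)-\min J_{s'}\le s',\qquad J_0(x^+)-\min J_0\le2Is .$$

*Proof:* See Appendix G. ∎

### C. Expected Number of Iterations

*Proposition 6:* Whenever $J_0(x^{(0)})\le M$ and the weights belong to $[1;2]$, the algorithm of Section IV-A stops at a point $x$ such that

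$$J_0(x)-\min J_0\le\varepsilon M .$$

Under R1, its total number $\mathcal N$ of GR iterations satisfies

$$\mathbb E\,\mathcal N\le C\,\frac{I^{3/2}}{\eta}\,\log^4\frac{9I}{\varepsilon} \tag{12}$$

where $C$ is an absolute constant. Under R2, the same bound holds for $\mathbb E\big[\mathcal N\,\mathbf 1\{J_0(x^{(0)})\le M\}\big]$.

*Proof:* See Appendix H. ∎

Under R1, the bound involves neither $N$ nor the conditioning of $G$ and the $V_i$. Note that the criterion being minimized is the one with the drawn weights.

If the goal is a fixed threshold $s>0$, as in [1], one may enlarge $M$ so that $s$ is one of the $s_j$, and remain at that stage. By Proposition 5 and Lemma 1, reaching $g\le2^{-m}s$ then takes $O(IL^2(m+L)/\eta)$ further iterations on average.

### D. Sharpness

Let $I=2n$, $x^{(0)}=(1/2,\dots,1/2)^t$, and

$$J_s(x)=\sum_{j=1}^n\big(\alpha_j\phi(x_j)+\alpha_{n+j}\phi(x_j-1)\big) \tag{13}$$

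with independent weights, uniform on $[1;1+\eta]$. This is an instance of R1 with $M=I$.

*Proposition 7:* For the criterion (13),

$$\mathbb E\,T\ge\frac I{8\eta}\log\frac{\sqrt{\eta/I}}{4s}. \tag{14}$$

Moreover, let (9) be run from $x^{(0)}$ with any sequence of positive thresholds, possibly depending on the weights. If $\varepsilon\le\eta/(4I^2)$, the number $\mathcal N$ of iterations needed to reach $J_0-\min J_0\le\varepsilon M$ satisfies

$$\mathbb E\,\mathcal N\ge\frac I{8\eta}\log^2\frac{\eta}{4I^2\varepsilon}. \tag{15}$$

*Proof:* See Appendix I. ∎

Under R1, Proposition 4 is therefore optimal up to an absolute constant as $s\to0$. For small $\varepsilon$, (12) is optimal up to a factor $\sqrt I$ and logarithms.

## V. Conclusion

Each share of the HQ time constants has an explicit integral with respect to its own weight. For the hyperbolic potential, this integral separates the two constructions exponentially. It also shows that the weights for which GR is very slow occupy a small volume, both asymptotically and, with continuation, from an arbitrary starting point.

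Three points remain open. We have not determined whether the exponent of $I$ in (12) can be lowered to one. Our global bound relies on continuation, and does not cover GR started far from the solution with a small fixed threshold. Finally, a noninjective operator combined with a single common weight falls outside both models; the example of Section III-C shows that this case needs an additional assumption.

## Appendix

### A. Proof of Proposition 1

By (4), $S=H^{-1/2}(B-H)H^{-1/2}$ is a sum of positive semidefinite matrices of rank at most one, whose traces are the $\tau_i$. Hence $\max_i\tau_i\le\lambda_{\max}(S)\le\operatorname{tr}S=\sum_i\tau_i$. The matrix $B^{-1}H$ is similar to $(\mathrm{Id}+S)^{-1}$. Therefore $\mu_n\in[0;1)$, and the eigenvalues of $S$ are the numbers $\mu_n/(1-\mu_n)$, the largest of which is $T$.

### B. Proofs of Proposition 2 and Corollary 1

Suppose that $\rho_i(\alpha_i)=0$ for one value of $\alpha_i$. The $i$th term then has zero gradient at the minimizer, which is consequently the same for every $\alpha_i$. Both sides of (6) and (7) vanish.

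Otherwise, the implicit function theorem applied to $\nabla J(x^\star)=0$ gives $\partial x^\star/\partial\alpha_i=-\phi'(\rho_i)H^{-1}v_i$. Since $\nabla\rho_i=v_i$,

$$\frac{\partial\rho_i}{\partial\alpha_i}=-\phi'(\rho_i)\,v_i^tH^{-1}v_i\le0 .$$

Comparison with (5) yields

$$\frac{\tau_i}{\alpha_i}=-\frac{b(\rho_i)-\phi''(\rho_i)}{\phi'(\rho_i)}\,\frac{\partial\rho_i}{\partial\alpha_i},$$

which integrates to (6). For $b=\ell$, the relation $\rho\ell'=\phi''-\ell$ shows that $(b-\phi'')/\phi'=-\ell'/\ell$. This gives (7).

For the corollary, let $F$ be the criterion without its $i$th term. It attains its minimum at some $\bar x$, because it is coercive modulo a subspace along which it is constant. From $J(x^\star)\le J(\bar x)$ and $F(x^\star)\ge F(\bar x)$, we get $\rho_i(\alpha_i)\le\rho_i(\bar x)$. Thus $\rho_i^0$ is finite. Comparing $x^\star$ instead with a solution of $V_i^tx=w_i$ shows that $\alpha_i(\phi(\rho_i)-s)$ is bounded, so $\rho_i\to0$ as $\alpha_i\to\infty$.

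It remains to integrate over $u=\phi(\rho)$ from $s$ to $\lambda s$. For GR, the integrand of (6) is $du/u$. For GY, using $\rho\,d\rho=u\,du$, it is

$$\Big(\frac1s-\frac{s^2}{u^3}\Big)\frac{u^2\,du}{u^2-s^2}=\Big(\frac1s+\frac1u-\frac1{u+s}\Big)du .$$

This proves (8).

### C. Proof of Proposition 3

Write $x=x^\star$. The optimality condition reads $B_{\rm GR}x=2G^ty$. Hence $2\|Gx\|^2\le x^tB_{\rm GR}x=2y^tGx$, so that $\|Gx\|\le\|y\|$ and

$$x^tHx\le x^tB_{\rm GR}x\le2\|y\|^2 .$$

Also, $x^tB_{\rm GY}x\ge a^{-1}\sum_i\alpha_i\rho_i^2$. The smallest eigenvalue of $B_{\rm GY}^{-1}H$ is thus at most $2a\|y\|^2/\sum_i\alpha_i\rho_i^2$. The claim follows from $\theta a<2s$.

### D. Proofs of Proposition 4 and Lemma 1

For an integrable $f\ge0$ on $\mathbb R$, let $f^\sharp(\xi)$ be the supremum of the averages of $f$ over the intervals having $\xi$ as an endpoint. The one-sided Hardy–Littlewood inequality [25], applied on each side, states that $\{f^\sharp>\zeta\}$ has measure at most $(2/\zeta)\int f$. Suppose that $f\le F$ with $F\ge1$, and that $\xi$ has density at most $1/\eta$. Integrating the tail bound over $\zeta\in[1;F]$ gives

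$$\mathbb E f^\sharp(\xi)\le1+\frac{2\log F}{\eta}\int f. \tag{16}$$

*1) Model R1:* Condition on all weights except $\alpha_i$. For $\alpha_i=1/2$, the inequalities $s\le u_k\le\rho_k+s$ give

$$\tfrac12\big(u_i(x^\star)-s\big)\le J_s(x^\star)-s\sum_k\alpha_k\le J_0(x^{(0)})\le M .$$

By monotonicity, $u_i(x^\star)\le3M$ for all $\alpha_i\ge1/2$.

Let $f=\tau_i/\alpha_i$ on $[1/2;5/2]$, and $f=0$ elsewhere. By (7), $f=-\partial\log u_i(x^\star)/\partial\alpha_i$ on this interval. Therefore

$$\int f\le L,\qquad \mathbb E\,\tau_i\le2L/\eta,\qquad K_i\le1+f^\sharp(\alpha_i).$$

Since $H\succeq\alpha_i\phi''(\rho_i)v_iv_i^t$, we have $\alpha_i\phi''(\rho_i)v_i^tH^{-1}v_i\le1$. Hence $\tau_i\le\ell(\rho_i)/\phi''(\rho_i)=u_i^2/s^2$, and $f\le2e^{2L}\le e^{3L}$. By (16), $\mathbb EK_i\le2+6L^2/\eta\le8L^2/\eta$.

*2) Model R2:* Let $d=G(G^tG)^{-1}V_i$, so that $G^td=V_i$ and $\|d\|\le\beta$. Write $y=y_\perp+\xi d/2$ with $y_\perp\perp d$, and condition on $y_\perp$. Then $\xi$ is Gaussian with standard deviation $2\varsigma/\|d\|$, so its density is at most $1/\eta$.

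Up to a constant, $\xi$ enters the criterion through the term $-\xi\delta_i$. At the minimizer, using $H\succeq2G^tG$,

$$\frac{d\delta_i}{d\xi}=R\triangleq V_i^tH^{-1}V_i,\qquad 0<R\le\beta^2/2\le M .$$

Let $z(\xi)=\operatorname{arsinh}(\delta_i/s)$. Then $z'=R/u_i$, so $\tau_i\le z'\le M/s\le e^L$, and $z'\le1$ wherever $|\delta_i|>M$. Set $f=z'\,\mathbf 1\{|\delta_i|\le M\}$. Since $\delta_i$ increases with $\xi$,

$$\int f\le2\operatorname{arsinh}(M/s)\le2L,\qquad \mathbb E\,\tau_i\le1+2L/\eta\le3L/\eta .$$

Now let $x_h$ be the minimizer for $\alpha_i=1+h$. Its optimality condition shows that it is also the minimizer for $\alpha_i=1$ with $\xi$ replaced by $\xi'=\xi-h\phi'(\delta_i(x_h))$. Here $|\xi'-\xi|\le|h|$. As $u_i=s\cosh z$ and $\log\cosh$ is $1$-Lipschitz,

$$|\log u_i^\star(h)-\log u_i^\star|\le|z(\xi')-z(\xi)|\le|h|\big(1+f^\sharp(\xi)\big).$$

By (16), $\mathbb EK_i\le3+4L^2/\eta\le8L^2/\eta$.

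In both models, Proposition 4 follows from $T\le\sum_i\tau_i$.

### E. Proof of Lemma 2

Write $u=u_i(x)$ and $u^\star=u_i^\star$. The function $\Psi(h)=\min(J_s+hu_i)$ has derivative $u_i^\star(h)$. Since $J_s(x)+hu\ge\Psi(h)$,

$$g(x)\ge\int_0^h\big(u_i^\star(\zeta)-u\big)\,d\zeta,\qquad|h|\le1/2 .$$

Choose $h=(u^\star-u)/(2K_i\max\{u,u^\star\})$, which is admissible because $K_i\ge1$.

If $u<u^\star$, then for $\zeta\in[0;h]$,

$$u_i^\star(\zeta)\ge u^\star e^{-K_ih}\ge u^\star(1-K_ih)=(u+u^\star)/2 .$$

If $u>u^\star$, then $K_i|h|\le\frac12\log(u/u^\star)$, so for $\zeta\in[h;0]$,

$$u_i^\star(\zeta)\le u^\star e^{K_i|h|}\le\sqrt{uu^\star}\le(u+u^\star)/2 .$$

In both cases $g(x)\ge|h|\,|u-u^\star|/2$, which is (11).

### F. Proof of Proposition 5

A superscript $+$ indicates evaluation at $x^+$, and $r_i=u_i^+/u_i$.

*1) Descent:* The update (9) minimizes $\|Gz-y\|^2+\frac12\sum_i\alpha_i(u_i(z)^2/u_i+u_i)$ over $z$. Comparing $z=x^+$ with $z=x$ gives

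$$g-g^+\ge\frac12\sum_i\alpha_i\frac{(u_i^+-u_i)^2}{u_i}. \tag{17}$$

In particular, $g\le s$ at every iterate. Any point where $g\le s$, including $x^\star$, satisfies $u_i-s\le J_s-s\sum_k\alpha_k\le s+M$. Thus

$$s\le u_i\le3M. \tag{18}$$

*2) Entropy bound:* Entropy potentials were used for damped IRLS in [13]. Here we take $W=\sum_i\alpha_iW_i$, with

$$W_i=u_i^\star\log\frac{u_i^\star}{u_i}-u_i^\star+u_i=\int_{u_i}^{u_i^\star}\frac{u_i^\star-\zeta}{\zeta}\,d\zeta\ge0 .$$

Consider a point where $g\le\bar g\le s$.

- If $u_i\ge u_i^\star/2$, the integral is at most $(u_i-u_i^\star)^2/\max\{u_i,u_i^\star\}$. By (11), $W_i\le4K_i\bar g$.
- If $u_i<u_i^\star/2$, then (11) gives $u_i^\star\le16K_i\bar g$, and (18) gives $W_i\le Lu_i^\star$.

Since $u_i\ge s\ge\bar g$ and $\alpha_i\le2$, it follows that

$$\frac{u_i^\star}{u_i}\le16K_i\quad\text{for all }i,\qquad W\le\big(8K+2L\,\Sigma(\bar g)\big)\bar g \tag{19}$$

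where $\Sigma(\bar g)$ is the sum of $u_i^\star/\bar g$ over the indices for which this ratio is at most $16K_i$.

*3) One iteration:* By (9), the convex function $\|Gz-y\|^2+\sum_i\alpha_ir_iu_i(z)$ has zero gradient at $x^+$. Hence $x^+$ minimizes (1) for the weights $\alpha_ir_i$. Comparing it with $x^\star$ gives

$$g^+\le\sum_i\alpha_i(r_i-1)(u_i^\star-u_i^+)\le\sum_i\alpha_i(r_i-1)(u_i^\star-u_i)$$

where the second step uses $(r_i-1)(u_i^+-u_i)\ge0$. The last sum equals

$$W-W^++\sum_i\alpha_iu_i^\star(r_i-1-\log r_i).$$

From $\log r\ge1-1/r$, we obtain

$$u_i^\star(r_i-1-\log r_i)\le u_i^\star\frac{(r_i-1)^2}{r_i}=\frac{u_i^\star}{u_i^+}\,\frac{(u_i^+-u_i)^2}{u_i}.$$

Using (19) at $x^+$, and then (17), we conclude that

$$g^+\le W-W^++32K(g-g^+). \tag{20}$$

*4) Summation:* Start from a point where $g\le\bar g\le s$, and sum (20) over $k$ iterations. As $g$ is nonincreasing and $W\ge0$, the final gap $g_k$ satisfies

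$$k\,g_k\le\big(40K+2L\,\Sigma(\bar g)\big)\bar g .$$

Therefore $g\le\bar g/2$ after at most $81K+4L\,\Sigma(\bar g)$ iterations.

Apply this with $\bar g=s,s/2,\dots,2^{1-m}s$. For each $i$, the ratios $u_i^\star/\bar g$ that contribute to $\Sigma$ form a geometric sequence of ratio two, bounded by $16K_i$. Their sum is at most $32K_i$. The total number of iterations is thus at most $81Km+128KL$.

### G. Proof of Lemma 3

By (10), the numbers $\tilde s_i=(u_i^2-\|\delta_i^+\|^2)^{1/2}$ are well defined and satisfy $|\tilde s_i^2-s^2|\le\gamma s^2$. Hence $|\tilde s_i-s|\le\gamma s$.

The vectors $e_i=(\delta_i^+,\tilde s_i)/u_i$ have unit norm. For any $\bar s\ge0$ and any $z$, it follows that

$$J_{\bar s}(z)\ge\|Gz-y\|^2+\sum_i\alpha_i\,e_i^t\big(\delta_i(z),\bar s\big).$$

The right side is convex in $z$, and its gradient vanishes at $x^+$ by (9). With $c_i=(\delta_i^+,\bar s)$, we deduce

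$$J_{\bar s}(x^+)-\min J_{\bar s}\le\sum_i\alpha_i\big(\|c_i\|-e_i^tc_i\big)\le\sum_i\alpha_i\frac{\|c_i-u_ie_i\|^2}{2u_i}\le\frac1s\sum_i(\bar s-\tilde s_i)^2 .$$

The middle inequality is $2u_i\|c_i\|\le u_i^2+\|c_i\|^2$. For $\bar s=s'$, the final bound is at most $4\gamma^2Is=4s/9\le s'$. For $\bar s=0$, it is at most $(1+\gamma)Is\le2Is$.

### H. Proof of Proposition 6

Let $\Lambda=\log(9I/\varepsilon)$. The thresholds are deterministic, and there are at most $2+3\sqrt I\Lambda$ of them. They all exceed $\varepsilon M/(3I)$, so $L\le\Lambda$ at every stage.

Since $J_s\le J_0+s\sum_i\alpha_i$ and $\min J_s\ge s\sum_i\alpha_i$, stage $0$ starts with $g\le M=s_0$. By Lemma 3, every later stage also starts with $g\le s_j$. Proposition 5 therefore applies to all stages.

Within a stage, (17) and (18) give

$$\big|\rho_i(x^+)^2-\rho_i(x)^2\big|=(u_i^++u_i)\,|u_i^+-u_i|\le6M\sqrt{6Mg(x)} .$$

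Thus (10) holds as soon as $g(x)\le\gamma^2s^4/(216M^3)$. This is ensured by $g(x)\le2^{-m}s$ with

$$m=\big\lceil\log_2\big(72I(3M/s)^3\big)\big\rceil=O(\Lambda).$$

Stage $j$ consequently takes $O(\Lambda K(s_j))$ iterations, where $K(s_j)$ is the value of $K$ at threshold $s_j$. This number is finite, since each $u_i^\star(\cdot)$ is positive and $C^1$.

The accuracy of the final point follows from Lemma 3. By Lemma 1, $\mathbb EK(s_j)\le8I\Lambda^2/\eta$. Summing over the stages proves (12), and also its counterpart under R2.

### I. Proof of Proposition 7

Let $\Delta_j=|\alpha_j-\alpha_{n+j}|$ and $h=\eta/(2I)$. On $[0;h]$, the density of $\Delta_j$ lies between $1/\eta$ and $2/\eta$, so $\mathbb P(\Delta_j\le h)\le1/(2n)$. Let $X_j\ge0$ be the same function of the $j$th pair of weights for each $j$. The events on which $j$ is the only index with $\Delta_j\le h$ are disjoint. By independence,

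$$\mathbb E\max_jX_j\ge\frac n2\,\mathbb E\big[X_1\mathbf 1\{\Delta_1\le h\}\big]. \tag{21}$$

Below, $\alpha$, $\alpha'$, $\Delta$, and $x$ refer to the first pair and the first coordinate.

*1) Asymptotic bound:* Take $X_j=\tau_j$, which is at most $T$ by Proposition 1. With probability at least $1/2$, $\alpha'\le1+\eta-h$. Fix such an $\alpha'$.

At $\alpha=\alpha'$, the minimizer is $x=1/2$, so $\phi(x)\ge1/2$. At $\alpha=\alpha'+h$, optimality gives $|\phi'(x)|\le\alpha'/\alpha\le1-h/2$. Since $s^2/\phi^2=1-\phi'^2$, this implies $\phi(x)\le s\sqrt{2/h}$. By (7) and $\alpha\ge1$,

$$\int_{\alpha'}^{\alpha'+h}\tau_1\,d\alpha\ge\log\frac{\sqrt{h/2}}{2s}=\log\frac{\sqrt{\eta/I}}{4s}.$$

Together with (21), this proves (14), which is trivial when the logarithm is negative.

*2) Global bound:* The update (9) preserves $(0;1)$ and reads

$$\frac{x^+}{1-x^+}=\frac{\alpha'}{\alpha}\sqrt{\frac{x^2+s^2}{(1-x)^2+s^2}} .$$

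For every $s$, the square root lies between $1$ and $x/(1-x)$. Moreover, $|\log(\alpha'/\alpha)|\le\Delta$. After $k$ iterations, we therefore have $|\log(x/(1-x))|\le k\Delta$, and

$$J_0-\min J_0\ge\Delta\min\{x,1-x\}\ge\tfrac12\Delta e^{-k\Delta}.$$

The same holds for every coordinate, so $\mathcal N\ge X_j\triangleq\Delta_j^{-1}\max\{0,\log(\Delta_j/(2\varepsilon I))\}$ for all $j$. By (21),

$$\mathbb E\,\mathcal N\ge\frac n{2\eta}\int_{2\varepsilon I}^h\log\frac{\Delta}{2\varepsilon I}\,\frac{d\Delta}{\Delta}=\frac I{8\eta}\log^2\frac{\eta}{4I^2\varepsilon}.$$
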